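# Recombining Partial Estimators when Additivity Fails on an Unknown Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial estimators were introduced to locate a lack of additivity. We ask whether they can be recombined to recover the additive component in spite of it. The regression function is $f(x)+g(y)+w(x,y)$ on $[0,1]^d$. Its three terms are Hölder of order $\beta>1$, and each section $w(x,\cdot)$ vanishes outside an unknown set of measure at most $\eta$. The observations are independent, the design density is bounded above and below, and the noise is Gaussian with known variance. The increments of $f$ are identifiable if and only if $\eta\le1/2$. If $\beta>(d-1)/2$ and $\eta$ stays below a constant smaller than $1/2$, the minimax risk for a fixed increment is of exact order
$$n^{-\beta/(2\beta+1)}+\frac{\eta}{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},$$
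and it is attained without knowing $\eta$. The transition at $\eta=1/2$ is determined within a factor $\log^2n$.

**Keywords:** Additive models; Breakdown point; Deconvolution; Marginal integration; Minimax rates; Partial estimators

**AMS subject classification:** 62G08, 62G20, 62G35, 62C20

## 1. Introduction

We study the regression model
$$Z_i=m(X_i,Y_i)+\varepsilon_i,\qquad m(x,y)=f(x)+g(y)+w(x,y),\tag{1.1}$$
where $1\le i\le n$, $X_i\in[0,1]$, $Y_i\in[0,1]^{d-1}$ and $d\ge2$. Writing $|\cdot|$ for Lebesgue measure, we suppose that
$$\big|\{y:\ w(x,y)\neq0\}\big|\le\eta\quad\text{for every }x.\tag{1.2}$$
The region where additivity fails is unknown and may move with $x$. The target is $\theta=f(x_1)-f(x_0)$, for fixed $0<x_0<x_1<1$.

When $w=0$, integrating an estimate of $m$ in $y$ gives an estimate of $f$ up to a constant (Linton and Nielsen, 1995). Chèze, Poggi and Portier (2003) integrate separately over the cells of a partition, which gives one *partial estimator* per cell. They use these curves in two ways. Disagreement among them shows where additivity fails. Under additivity, a weighted mean of them, the *recombined estimator*, estimates $f$. In their ozone study the curves do disagree, and the wind effect is finally built from three of nine cells, selected on physical grounds.

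This suggests joining the two uses. If a fraction $\eta$ of the partial estimators is wrong, and we do not know which ones, how well can the family still be recombined?

We obtain three answers, under the assumptions of Paragraph 2.1: independent observations, a design density bounded above and below, Gaussian noise of known variance, and Hölder smoothness $\beta>1$.

1. The breakdown point is $1/2$, endpoint included, although a comparison of the curves at $x_0$ and $x_1$ alone breaks down at $1/4$.
2. For $\beta>(d-1)/2$ and $\eta\le\eta_0<1/2$, we find the exact minimax rate, and hence exactly how much non-additivity the one-dimensional rate tolerates.
3. As $\eta$ increases to $1/2$, the rate deteriorates, up to logarithms, to that of estimating a derivative in dimension $d$.

We know of no earlier rates for (1.1)–(1.2). The closest work falls into three groups.

The first concerns additive models. One-dimensional rates are classical under exact additivity (Stone, 1985; Fan et al., 1998; Mammen et al., 1999). When $w\ne0$, these methods estimate an average or a projection of $m$, which generally differs from $f$. Robust marginal integration (Boente and Martínez, 2017) allows outlying responses around an additive regression function. Gkolemis et al. (2026) fit components that change from one region to another.

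The second concerns two-way tables with a few non-additive cells. Median polish (Tukey, 1977) and the identifiable interaction patterns of Terbeck and Davies (1998) are discrete antecedents of our question.

The third concerns Gaussian variables most of which share a common mean (Jin and Cai, 2007; Carpentier et al., 2021; Kotekal and Gao, 2024). There, deconvolution can improve on the median by the square root of a logarithm. Applied on a single partition, this suggests the rate $(n\log n)^{-\beta/(2\beta+d)}$ for fixed $\eta$. Rates of this form also occur for the $L^1$ norm of a regression function (Lepski et al., 1999; Han et al., 2020). The true rate in our problem is smaller by the factor $(\log n)^{d/(2\beta+d)}$.

From this third group we borrow characteristic functions and moment-matching priors (see also Cai and Low, 2011). Two ingredients appear to be new: a deconvolution over nested partitions, with a polynomial degree that decreases as the cells shrink, and a vote that compares the curves at several abscissas at once.

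Section 2 constructs the estimator. Section 3 gives the rates below $1/2$, and Section 4 treats the transition. The main proofs are in the appendices.

## 2. Recombining partial estimators that disagree

### 2.1. Model assumptions and notations

**Assumptions [M].**

[M1] *The $(X_i,Y_i)$ are i.i.d. with an unknown density $p$ on $[0,1]^d$, and $0<p_-\le p\le p_+<\infty$.*

[M2] *The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of the design.*

[M3] *Let $\beta>1$, $L>0$ and $r=\lceil\beta\rceil-1$. The functions $f,g,w$ and their derivatives up to order $r$ are bounded by $L$. The derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$.*

The constants $\beta,L,\sigma,p_\pm$ are known. Let $\mathcal F(\eta)$ be the set of triples $(f,g,w)$ satisfying [M3] and (1.2), and put
$$R_n(\eta)=\inf_{\widehat\theta}\ \sup_{p,\ \mathcal F(\eta)}\mathbb E|\widehat\theta-\theta|,\qquad \rho_n=n^{-\frac{\beta}{2\beta+1}},\qquad b_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+d}}.$$
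We write $[u]=u(x_1,\cdot)-u(x_0,\cdot)$, so that $\theta=[f]$. Positive constants $c,C$, and the meaning of "large $n$", depend only on $\beta,d,L,\sigma,p_\pm,x_0,x_1$, and on $\eta_0$ when it occurs.

### 2.2. Partial estimators and linear recombinations

Let $B=1/\lceil1/b_n\rceil$ and $B_l=2^{-l}B$. Divide $[0,1]^d$ into cubes of side $B_l$. Let $P_l$ be the Lebesgue $L^2$ projection onto the functions that are, on each cube, polynomials of degree at most $r$ in each variable. It maps functions of $x$ to functions of $x$, and functions of $y$ to functions of $y$.

Let $\widehat m$ be the least squares fit by such piecewise polynomials, at a level whose side $a$ is of order $(\log^2n/n)^{1/d}$. We set $\widehat m=0$ outside the design event $\mathcal E$ of Lemma A.2. We compute this fit separately on each half of the sample.

The curve $P_l\widehat m(\cdot,y)$ integrates $\widehat m$, smoothed in $x$, against a weight supported by the cell containing $y$. It is thus a weighted partial estimator at resolution $B_l$.

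The estimators of Chèze et al. (2003) are linear in the responses. The following bound therefore applies to them whenever the partition, anchor and weights are chosen from the design.

PROPOSITION 2.1. *Assume [M]. Any estimator $\sum_i a_iZ_i$ with design-dependent coefficients has maximal risk at least $c\,\eta^{1+\beta/(d-1)}$ on $\mathcal F(\eta)$, for every $n$ and every $0<\eta\le1$.*

PROOF. Take a smooth partition of unity $\psi_1,\dots,\psi_N$ in $y$, at a scale $b\asymp\eta^{1/(d-1)}$, with $N\asymp b^{1-d}$ and supports of measure at most $\eta$. Put $f(x)=cb^{\beta+d-1}x$ and $w_j=Nf\psi_j$. For small $c$, the triples $(f,0,0)$ and $(0,0,w_j)$ lie in $\mathcal F(\eta)$.

Since $f=N^{-1}\sum_jw_j$, the mean of the estimator under $f$ is the average of its means under the $w_j$, for which $\theta=0$. One of the biases is therefore at least $[f]/2$ in absolute value. ∎

### 2.3. The distribution of the partial estimators

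#### 2.3.1. *Principle*

For a finitely supported signed measure $\lambda$ on $[0,1]$, write $\lambda u(y)=\int u(t,y)\lambda(dt)$. The distribution of the curves $m(\cdot,y)$, for uniform $y$, is described by
$$\chi(\lambda)=\int e^{\mathrm i\lambda m(y)}dy.$$
We shall estimate $\chi(\lambda)$ whenever the total variation $\|\lambda\|$ is at most
$$\Omega=\kappa B^{-\beta}\log n,$$
where $\kappa>0$ is a small constant fixed in Appendix B.

At such frequencies, exact deconvolution has an acceptable variance at resolution $B$, but the smoothing bias is too large. The finer resolutions are noisier. However, their contributions to $m$ are small, so their exponentials can be replaced by polynomials of low degree.

#### 2.3.2. *Definition*

Let $\Lambda=\lceil2\log_2\log n\rceil$. Define $\Delta u=(\Delta_0u,\dots,\Delta_\Lambda u)$ by $\Delta_0u=\lambda P_0u$ and $\Delta_lu=\lambda(P_l-P_{l-1})u$. With $C_0$ as in (A.4), put
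$$A_l=C_0\Omega B_l^\beta,\qquad J_l=\big\lceil15A_l+\sqrt{\log n}\,\big\rceil,\qquad T_J(z)=\sum_{j=0}^J\frac{z^j}{j!}.$$
Given centres $c_l\in[-A_l,A_l]$, let
$$\Phi(z)=e^{\mathrm iz_0}\prod_{l=1}^{\Lambda}e^{\mathrm ic_l}\,T_{J_l}\big(\mathrm i(z_l-c_l)\big),\qquad z\in\mathbb C^{\Lambda+1}.$$
Let $m^\circ$ be the fit computed from the same design with artificial independent $\mathcal N(0,\sigma^2)$ responses, and let $\mathbb E^\circ$ integrate over these responses. Set
$$\widehat\chi(\lambda)=\int\mathbb E^\circ\,\Phi\big(\Delta\widehat m(y)+\mathrm i\Delta m^\circ(y)\big)\,dy.\tag{2.1}$$
Adding imaginary noise is a classical way of removing Gaussian bias (Stefanski, 1989).

### 2.4. The recombined estimator

#### 2.4.1. *Motivation*

We have $[m](y)=\theta$ outside a set of measure at most $2\eta$, so the median of $[m]$ is $\theta$ when $\eta<1/4$. Beyond $1/4$, two sections are not enough. If $[m]$ is a smoothed step with two nearly equal plateaus, either plateau can be attributed to the interaction, half of it at $x_0$ and half at $x_1$.

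We use the intermediate abscissas instead. If a continuous candidate $\varphi$ has a wrong increment, then $f-\varphi$ takes many separated values. For a given $y$, at most one of the corresponding points where $w=0$ can agree with a given vertical shift of $\varphi$.

#### 2.4.2. *Definition*

Fix $\eta_0<1/2$ and an integer $k\ge8/(1-2\eta_0)$.

*Step 1: vote.* Let
$$\phi(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2=\int_{-1}^1(1-|s|)e^{\mathrm ist}ds.$$
For $z\in\mathbb R^k$, join the vertices $j,j'\in\{1,\dots,k\}$ independently with probability $\phi(\Omega(z_j-z_{j'})/k^2)$. Let $N(z)$ be the expected size of a largest clique. Since $N$ is a multilinear polynomial in the edge probabilities,
$$N(z)=\int e^{\mathrm i\langle s,z\rangle}\nu(ds),$$
where $\nu$ is supported by $\{\|s\|_1\le\Omega\}$ and $\|\nu\|$ is bounded in terms of $k$ alone.

Let $\mathcal T$ consist of $n+1$ equally spaced points from $x_0$ to $x_1$. For $t\in\mathcal T^k$, put
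$$\widehat V(t,\varphi)=\operatorname{Re}\int e^{-\mathrm i\sum_js_j\varphi(t_j)}\,\widehat\chi\Big(\sum_js_j\delta_{t_j}\Big)\nu(ds),$$
using the first half-sample and $c_l=0$. An $L$-Lipschitz function $\varphi:\mathcal T\to[-L,L]$ is *accepted* if $\widehat V(t,\varphi)\ge k/2$ for every $t$. Let $\widetilde\theta$ be the smallest increment $[\varphi]$ of an accepted function, or $0$ if there is none.

*Step 2: phase correction.* From the first half-sample, compute the global estimators
$$\widehat G_l=\int[P_l\widehat m](y)\,dy.$$
Let $\omega=\Omega/(4k^5)$, and let $c_l$ be $\omega(\widehat G_l-\widehat G_{l-1})$ truncated to $[-A_l,A_l]$. With these centres, compute $\widehat\chi=\widehat\chi(\omega\delta_{x_1}-\omega\delta_{x_0})$ from the second half-sample. Put
$$\check\theta=\widetilde\theta+\omega^{-1}\operatorname{Arg}\big(e^{-\mathrm i\omega\widetilde\theta}\,\widehat\chi\big),$$
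where Arg is the principal argument and $\operatorname{Arg}0=0$.

*Step 3: fine details.* Choose $H$ with $B_H\asymp n^{-1/(2\beta+1)}$. The final estimator is
$$\widehat\theta_n=\check\theta+\widehat G_H-\widehat G_\Lambda,\tag{2.2}$$
truncated to $[-L,L]$. It depends on $\eta_0$, but neither on $\eta$ nor on $p$.

REMARK 2.1. Step 1 gives accuracy $b_n^\beta/\log n$, and Step 2 gains the factor $\eta$. Step 3 is linear because, by (A.1), the interaction contributes little to the fine details of the global estimator. The construction is meant to establish a rate, and we make no claim about its computing cost or its behaviour in moderate samples.

## 3. Asymptotic results

THEOREM 3.1. *Assume [M] and fix $\eta_0<1/2$. The following hold for large $n$.*

*1) For every $\eta\in[0,1]$, and even if $p$ is known,*
$$R_n(\eta)\ge c\Big(\rho_n+\frac{\eta\,b_n^\beta}{\log n}\Big).$$

*2) If $\beta>(d-1)/2$, then for every $\eta\in[0,\eta_0]$,*
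$$\sup_{p,\ \mathcal F(\eta)}\mathbb E|\widehat\theta_n-\theta|\le C\Big(\rho_n+\frac{\eta\,b_n^\beta}{\log n}\Big).$$

*3) Without this extra condition on $\beta$, the risk of $\widetilde\theta$ on $\mathcal F(\eta_0)$ is at most $Cb_n^\beta/\log n$. Hence, for each fixed $\eta\in(0,1/2)$,*
$$R_n(\eta)\asymp n^{-\beta/(2\beta+d)}(\log n)^{-(\beta+d)/(2\beta+d)}.$$

PROOF. Parts 2 and 3 are proved in Appendix B, and Part 1 in Appendix C.

REMARK 3.1. For $\beta>(d-1)/2$, it follows that $R_n(\eta_n)=O(\rho_n)$ if and only if
$$\eta_n=O\Big(n^{-\frac{\beta(d-1)}{(2\beta+1)(2\beta+d)}}(\log n)^{\frac{\beta+d}{2\beta+d}}\Big).$$
Take $\beta=2$ and three covariates, as in the ozone model. The rate $n^{-2/5}$ survives up to $\eta_n\asymp n^{-4/35}(\log n)^{5/7}$. By Proposition 2.1, a linear recombination requires $\eta_n=O(n^{-1/5})$.

REMARK 3.2. Any fixed positive fraction of non-additivity brings back the exponent of dimension $d$. Additivity on the rest of the cube then gains exactly one factor $\log n$ over $b_n^\beta$, the rate for estimating $m$ in the uniform norm.

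## 4. Towards the breakdown point

The first result is deterministic. We write $\operatorname{osc}u=\sup u-\inf u$.

THEOREM 4.1. *Assume [M3].*

*1) Let $(f_1,g_1,w_1)$ and $(f_2,g_2,w_2)$ belong to $\mathcal F(\eta)$, with sums $m_1$ and $m_2$. For every $\delta\in[0,1]$ that makes the denominator positive,*
$$\operatorname{osc}(f_1-f_2)\le\frac{2\|m_1-m_2\|_\infty+C\delta^\beta}{1-2\eta+2\eta(1-\eta)\delta}.\tag{4.1}$$

*2) If $1/2<\eta\le1$, there are two elements of $\mathcal F(\eta)$ with the same sum whose values of $\theta$ differ by at least $c(2\eta-1)^{\beta-1}$.*

*In particular, $m$ determines $\theta$ on $\mathcal F(\eta)$ if and only if $\eta\le1/2$.*

THEOREM 4.2. *Assume [M] and put $\gamma=(1-2\eta)_+$. For large $n$ and every $\eta\in[1/4,1]$,*
$$c\left\{\frac{b_n^\beta}{(\gamma+b_n\log n)\log n}+(2\eta-1)_+^{\beta-1}\right\}\le R_n(\eta)\le C\left\{\frac{b_n^\beta}{\gamma+b_n}+(2\eta-1)_+^{\beta-1}\right\}.$$

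PROOFS. The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

REMARK 4.1. At $\eta=1/2$, the rate is $n^{-(\beta-1)/(2\beta+d)}$ up to logarithms. The two bounds have the same order when $\eta\ge1/2+b_n$, and their ratio is always $O(\log^2n)$. We have not determined the exact logarithmic factor in the transition. The estimator used for Theorem 4.2 depends on $\eta$.

## Appendix A.

We collect the properties of the interaction and of the fit. The kernel of $P_l$ is bounded by $CB_l^{-d}$ and vanishes for points in different cubes. Hence $P_l$ is uniformly bounded in the supremum norm, and $\|P_lu-u\|_\infty\le CB_l^\beta$ for $u$ as in [M3].

LEMMA A.1. *Let $w$ satisfy [M3] and (1.2). Let $F$ be the set where $w$ and all its derivatives up to order $r$ vanish. Every section $F_x$ has measure at least $1-\eta$, and $|w(z)|\le C\|z-z'\|_\infty^\beta$ for $z'\in F$. Moreover, for every $x$ and $l$,*
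$$\int|P_lw(x,y)-w(x,y)|\,dy\le C\eta B_l^\beta.\tag{A.1}$$

PROOF. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By induction on the order of the derivatives, $\{w=0\}\setminus F$ is null. Thus $|F_x|\ge1-\eta$ for almost every $x$. Since $F$ is closed, $x\mapsto|F_x|$ is upper semicontinuous, and the bound holds for every $x$. The bound on $w$ is Taylor's formula.

Let $S=\{w\ne0\}$, and let $Q$ be the cube of level $l$ containing $z$. If $Q$ meets $F$, then $|w|\le CB_l^\beta\mathbf 1_S$ on $Q$. Otherwise $|S\cap Q|=|Q|$. In both cases,
$$|P_lw(z)-w(z)|\le CB_l^\beta\Big(\frac{|S\cap Q|}{|Q|}+\mathbf 1_S(z)\Big).$$
By (1.2), each term in the parentheses has integral at most $\eta$ in $y$. ∎

Write $\mathbb E_*$ and $\operatorname{Var}_*$ for moments given the design, and put $m^*=\mathbb E_*\widehat m$.

LEMMA A.2. *Assume [M]. Let $\mathcal E$ be the event that the empirical mean of $u^2$ lies between $p_-\|u\|_2^2/2$ and $2p_+\|u\|_2^2$ for every $u$ in the fitting space. For large $n$, $\mathbb P(\mathcal E^c)\le C/n$, and on $\mathcal E$,*
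$$\|m^*-m\|_\infty\le Ca^\beta,\tag{A.2}$$
$$\operatorname{Var}_*P_l\widehat m(x,y)\le\frac{C}{nB_l^d},\qquad\operatorname{Var}_*\int P_l\widehat m(x,y)\,dy\le\frac C{nB_l},\tag{A.3}$$
$$\|(P_l-P_{l-1})m^*\|_\infty\le C_0B_l^\beta\qquad(1\le l\le\Lambda).\tag{A.4}$$
*Furthermore, $\mathbb E\|P_0\widehat m-m\|_\infty\le CB^\beta$.*

PROOF. Apply Bernstein's inequality to the entries of the Gram matrix of each cube. This gives $\mathbb P(\mathcal E^c)\le Ca^{-d}e^{-cna^d}\le C/n$.

On each cube, $m$ is within $Ca^\beta$ of a polynomial. Least squares reproduces this polynomial and contracts the empirical norm. On $\mathcal E$, the equivalence of norms on polynomials then gives (A.2).

Also on $\mathcal E$, $\operatorname{Var}_*\int u\widehat m\le C\|u\|_2^2/n$ for every $u\in L^2$. The two functionals in (A.3) have representers with squared norms at most $CB_l^{-d}$ and $CB_l^{-1}$. Bound (A.4) follows from (A.2), since $a\le B_\Lambda$.

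Finally, in bounded local bases, $P_0(\widehat m-m^*)$ has $O(B^{-d})$ centred Gaussian coefficients of variance $O(1/(nB^d))$. Their maximum modulus has mean $O(\sqrt{\log n/(nB^d)})=O(B^\beta)$. The bias and the contribution of $\mathcal E^c$ are also $O(B^\beta)$. ∎

## Appendix B.

We first study (2.1), and then prove Parts 2 and 3 of Theorem 3.1.

LEMMA B.1. *Assume [M], and fix $\mu\ge2$ and $\epsilon>0$. There is $\kappa\in(0,1]$ such that the following holds on $\mathcal E$ for large $n$. For all $\|\lambda\|\le\Omega$ and all nonrandom $c_l\in[-A_l,A_l]$,*
$$\Big|\mathbb E_*\widehat\chi(\lambda)-\int e^{\mathrm i\lambda P_\Lambda m^*}dy\Big|\le2e^{-\sqrt{\log n}}\sum_{l=1}^\Lambda\int|\Delta_lm^*-c_l|\,dy,\tag{B.1}$$
$$\big(\mathbb E_*|\widehat\chi(\lambda)-\mathbb E_*\widehat\chi(\lambda)|^\mu\big)^{1/\mu}\le n^\epsilon B^{(d-1)/2}.\tag{B.2}$$

PROOF. In this proof, $C$ does not depend on $\kappa$. Fix $y$. Given the design, $\xi=\Delta(\widehat m-m^*)(y)$ and $\zeta=\Delta m^\circ(y)$ are independent centred Gaussian vectors with the same covariance. The law of $\xi+\mathrm i\zeta$ is therefore invariant under multiplication by complex numbers of modulus one. Since $\Phi$ is entire with at most exponential growth, the mean value property gives
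$$\mathbb E_*\mathbb E^\circ\Phi(\Delta m^*+\xi+\mathrm i\zeta)=\Phi(\Delta m^*).$$

By (A.4), the real number $t_l=\Delta_lm^*-c_l$ satisfies $|t_l|\le2A_l$. Since $J_l\ge2e^2A_l$,
$$|T_{J_l}(\mathrm it_l)-e^{\mathrm it_l}|\le|t_l|\frac{(2A_l)^{J_l}}{J_l!}\le|t_l|e^{-J_l}\le|t_l|e^{-\sqrt{\log n}}.$$
These errors sum to $o(1)$, because $A_l=C_0\kappa2^{-l\beta}\log n$. The error in the product is then at most twice their sum, which proves (B.1).

For $0<s\le1$ and complex $z$, we have $|T_J(z)|\le s^{-J}e^{s|z|}$. Taking $s=2^{-ld}$ at level $l$ gives
$$\log|\Phi(\Delta m^*+\xi+\mathrm i\zeta)|\le\sum_{l=1}^\Lambda\big(ldJ_l\log2+2A_l\big)+\sum_{l=0}^\Lambda2^{-ld}\big(|\xi_l|+|\zeta_l|\big).\tag{B.3}$$
As $\sum_ll2^{-l\beta}<\infty$, the first sum is at most $C\kappa\log n+C\Lambda^2\sqrt{\log n}$.

By (A.3), the standard deviations of $\xi_l$ and $\zeta_l$ are at most
$$C\Omega(nB_l^d)^{-1/2}\le C\kappa2^{ld/2}\sqrt{\log n}.$$
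The second sum in (B.3) is thus at most $C\kappa\sqrt{\log n}$ times a convex combination of moduli of centred normal variables with variance at most one. By Jensen's inequality, which needs no independence between levels,
$$\|\Phi(\Delta m^*+\xi+\mathrm i\zeta)\|_{L^\mu}\le n^{C\kappa+C\mu\kappa^2+o(1)}\le n^{\epsilon/2}$$
for small $\kappa$ and large $n$.

Split the integral (2.1) over the $B^{1-d}$ cells of side $B$ in $y$. The partitions are nested, so different cells use disjoint observations. Given the design, $\widehat\chi(\lambda)$ is therefore an average of $B^{1-d}$ independent variables, each of $L^\mu$ norm at most $n^{\epsilon/2}$. The Marcinkiewicz–Zygmund inequality gives (B.2). ∎

*Choice of constants.* We have $B^{\beta+(d-1)/2}\asymp\sqrt{\log n/(nB)}$, which is polynomially smaller than $\rho_n$ because $d\ge2$. Fix $\epsilon\in(0,1)$ so that, for large $n$,
$$n^\epsilon B^{\beta+(d-1)/2}\le\rho_n,\qquad n^\epsilon B^{(d-1)/2}\le n^{-\epsilon}.\tag{B.4}$$
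Take $\mu=(k+1)/\epsilon$, and then $\kappa$ from Lemma B.1. Note that $\Omega B_\Lambda^\beta\le1/\log n$.

We condition on a design for which $\mathcal E$ holds in both half-samples. The estimators are bounded, so other designs add $O(1/n)$ to the risk.

*Study of the vote.* Put
$$V(t,\varphi)=\int N\big((m(t_j,y)-\varphi(t_j))_{j\le k}\big)\,dy.$$
For every $\varphi$,
$$|\widehat V(t,\varphi)-V(t,\varphi)|\le\int\Big|(\widehat\chi-\chi)\Big(\sum_js_j\delta_{t_j}\Big)\Big|\,|\nu|(ds).$$
By (B.1) and (A.2), the bias of $\widehat\chi$ is at most $Ce^{-\sqrt{\log n}}\log n+C\Omega B_\Lambda^\beta=o(1)$. By (B.2) and Minkowski's inequality, the integrated centred part has $L^\mu$ norm at most $Cn^{-\epsilon}$. Markov's inequality and a union bound over $\mathcal T^k$ show that
$$\sup_{t,\varphi}|\widehat V-V|\le1\tag{B.5}$$
with probability at least $1-C/n$. Suppose that (B.5) holds.

For $\varphi=f$, the indices with $w(t_j,y)=0$ form a clique with probability one. Hence $V(t,f)\ge k(1-\eta_0)\ge k/2+4$, and $f$ is accepted.

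Now let $\varphi$ be a candidate with $|[f-\varphi]|\ge2k^5/\Omega$. Between neighbouring grid points, $f-\varphi$ changes by at most $2L/n\le k^4/\Omega$. There are therefore $k$ grid points $t_j$ at which its values are pairwise at least $k^4/\Omega$ apart.

For this $t$ and any $y$, two indices with $w(t_j,y)=0$ are joined with probability at most $4/k^4$. With probability at least $1-2/k^2$, no such pair is joined, and then a clique contains at most one such index. Consequently
$$V(t,\varphi)\le k\eta_0+1+2/k\le k/2-2,$$
and $\varphi$ is rejected. On (B.5), we conclude that
$$|\widetilde\theta-\theta|\le2k^5/\Omega.\tag{B.6}$$
This proves Part 3.

*Study of the global estimators.* Assume now that $\beta>(d-1)/2$. For large $n$, we have $a\le B_H\le B_\Lambda$ and $a^\beta\le C\rho_n$. Put $\theta_l=[P_lf]$, so that
$$[P_lm]=\theta_l+[P_lw].$$
By (A.1)–(A.3), for $l'\le l\le H$,
$$\mathbb E_*\big|\widehat G_l-\widehat G_{l'}-(\theta_l-\theta_{l'})\big|\le C(\eta B_{l'}^\beta+\rho_n).\tag{B.7}$$

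*Study of the phase.* Let $\lambda=\omega(\delta_{x_1}-\delta_{x_0})$, and let $m^*$ refer to the second half-sample. By (A.1) and (A.2),
$$\int|\Delta_lm^*-\omega(\theta_l-\theta_{l-1})|\,dy\le C\omega(\eta B_l^\beta+\rho_n).$$
Truncating the centre cannot increase its distance from $\Delta_lm^*\in[-A_l,A_l]$. So (B.7) gives the same bound for $\mathbb E_*\int|\Delta_lm^*-c_l|\,dy$.

Apply Lemma B.1 conditionally on the first half-sample. The right-hand side of (B.1) has mean at most
$$Ce^{-\sqrt{\log n}}\,\omega(\eta B^\beta+\Lambda\rho_n)\le C(\eta+\omega\rho_n).$$
By (B.4), the right-hand side of (B.2) is at most $C\omega\rho_n$. Moreover, $[w]$ vanishes outside a set of measure at most $2\eta$, so (A.1) and (A.2) give
$$\Big|\int e^{\mathrm i\omega[P_\Lambda m^*]}dy-e^{\mathrm i\omega\theta_\Lambda}\Big|\le4\eta+C\omega(\eta B_\Lambda^\beta+\rho_n).$$
Altogether,
$$\mathbb E_*|\widehat\chi-e^{\mathrm i\omega\theta_\Lambda}|\le C(\eta+\omega\rho_n).\tag{B.8}$$

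On (B.5), bound (B.6) gives $\omega|\theta_\Lambda-\widetilde\theta|\le1/2+o(1)\le1$. For real $|t|\le1$ and any complex $z$, we have $|\operatorname{Arg}z-t|\le9|z-e^{\mathrm it}|$. Thus, on (B.5),
$$|\check\theta-\theta_\Lambda|\le9\omega^{-1}|\widehat\chi-e^{\mathrm i\omega\theta_\Lambda}|.$$
Combine this with (B.8), with (B.7) for $(l',l)=(\Lambda,H)$, and with $|\theta_H-\theta|\le C\rho_n$. The risk of (2.2) is at most $C(\rho_n+\eta/\omega+\eta B_\Lambda^\beta)$, which proves Part 2. ∎

## Appendix C.

The lower bounds involving $\eta$ share one construction. If $h(x,y)=u(x)+v(y)$ and $\Xi$ is any function, the triples
$$\mathsf T_0=(0,0,h\Xi),\qquad\mathsf T_1=(u,v,h(\Xi-1))\tag{C.1}$$
have the same sum, and their values of $\theta$ differ by $[u]$.

To check [M3], we use the following consequence of the mean value theorem. Suppose that $0<b\le1$ and that a smooth function $U$ satisfies
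$$\|U\|_\infty\le K,\qquad\|\partial^jU\|_\infty\le Kb^{\beta-|j|}\quad(1\le|j|\le r+1).\tag{C.2}$$
Then $U$ satisfies [M3] with constant $CK$.

Fix a smooth $\psi\ge0$, supported by $[-1,1]$, whose integer translates sum to one. In particular $\psi(0)=1$. For $j\in\{0,\dots,1/B\}^d$, put $\psi_j(z)=\prod_i\psi(z_i/B-j_i)$. These functions form a partition of unity on the cube. Let $J=\lceil e^2\log n\rceil$.

LEMMA C.1. *For $0<\alpha\le1$, there are probability measures $\pi_0,\pi_1$ on $[-J/\alpha,J/\alpha]$ such that $\pi_0\{0\}\ge1-\alpha$, $\pi_1\{1\}\ge1-\alpha$, and the following holds.*

*Let $\Xi=\sum_j\xi_j\psi_j$. The coefficients outside a set $\mathcal J$ are fixed, and those in $\mathcal J$ are i.i.d. with law $\pi_0$ or $\pi_1$. Suppose that*
$$|h|\le c_1\alpha B^\beta/\log n\quad\text{on }\bigcup_{j\in\mathcal J}\operatorname{supp}\psi_j,\tag{C.3}$$
*where $c_1$ is a sufficiently small constant. Under [M1]–[M2] with $m=h\Xi$, the total variation distance between the two mixture laws of the sample tends to zero, uniformly in $\alpha$, $h$, $\mathcal J$ and the fixed coefficients.*

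PROOF. Let $t=\alpha/J$. On polynomials of degree at most $J$, with the supremum norm on $[-1,1]$, Bernstein's inequality shows that the functional $Q\mapsto Q(t)-Q(0)$ has norm at most $2Jt=2\alpha$. By the Hahn–Banach theorem, it is represented by a signed measure $\nu_+-\nu_-$ of total variation at most $2\alpha$. Taking $Q=1$ shows that $\nu_+$ and $\nu_-$ have the same mass, at most $\alpha$.

Normalize $\delta_0+\nu_+$ and $\delta_t+\nu_-$, and dilate by $1/t$. This gives $\pi_0$ and $\pi_1$, with equal moments up to order $J$.

With probability tending to one, each $\operatorname{supp}\psi_j$ contains at most $CnB^d$ design points. Given such a design, the response vector is a fixed vector plus $M\xi+\varepsilon$, where $\xi=(\xi_j)_{j\in\mathcal J}$ and $M_{ij}=(h\psi_j)(X_i,Y_i)$. Jensen's inequality and (C.3) give
$$\|M\|^2\le CnB^d(c_1\alpha B^\beta/\log n)^2=:\sigma^2/s^2.$$
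The responses can thus be generated from $\xi+s\,\mathcal N(0,I)$, by applying $M$ and adding independent Gaussian noise of covariance $\sigma^2I-s^2MM^\top$.

For small $c_1$, we have $(J/(\alpha s))^2\le\log n$. Expanding the Gaussian likelihood ratio in Hermite polynomials and using the matched moments gives
$$\|\pi_0*\mathcal N(0,s^2)-\pi_1*\mathcal N(0,s^2)\|_1^2\le4\sum_{j>J}\frac{(\log n)^j}{j!}\le4\sum_{j>J}e^{-j}\le Cn^{-6}.$$
There are $O(n)$ coordinates, so the total distance tends to zero. ∎

We use the lemma as follows. Suppose that $\mathsf T_0$ under $\pi_0$ and $\mathsf T_1$ under $\pi_1$ each belong to $\mathcal F(\eta)$ with probability at least $7/8$. For any estimator, the two mixture probabilities of an error of at least $|[u]|/2$ sum to at least $1-o(1)$. Removing the triples outside the class gives, for large $n$,
$$R_n(\eta)\ge|[u]|/8.\tag{C.4}$$
Call $j\in\mathcal J$ *exceptional* if $\xi_j\ne0$ under $\pi_0$, or if $\xi_j\ne1$ under $\pi_1$.

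PROOF OF THEOREM 3.1, PART 1. The term $\rho_n$ comes from the usual two-point argument. Take $g=w=0$, and compare $f=0$ with $f=cb^\beta\psi((x-x_1)/b)$ for $b=n^{-1/(2\beta+1)}$. The Kullback divergence is at most $Cc^2$.

For $\eta>0$, take
$$\alpha=\frac{\eta}{40\cdot4^{d-1}},\qquad h=u=\frac{c_1\alpha B^\beta}{\log n}\,\psi\Big(\frac{x-x_1}B\Big),\qquad\mathcal J=\{j:|j_1B-x_1|\le2B\}.$$
Indices outside $\mathcal J$ play no role, since $h\psi_j=0$ for them. Condition (C.3) holds. The functions in (C.1) satisfy (C.2) with $b=B$ and $K=Cc_1$, so they satisfy [M3] for small $c_1$.

Every section of the interaction has support of measure at most $(2B)^{d-1}$ times the number of exceptional indices. Since $\mathcal J$ has at most $5(2/B)^{d-1}$ elements, this bound has mean at most $\eta/8$. Markov's inequality and (C.4) give $R_n(\eta)\ge c\eta B^\beta/\log n$. ∎

*A configuration with two equal parts.* Let $y^1$ be the first coordinate of $y$. Choose a smooth $v_0$ such that $v_0(t)=t_0-t$ for $|t-t_0|\le1/5$, for both $t_0=1/4$ and $t_0=3/4$. Put
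$$h_0=\frac x{10}+v_0(y^1),\qquad\Gamma=\min\Big(y^1-\frac x{10}-\frac14,\ \frac34-y^1+\frac x{10}\Big).$$
Two facts follow directly:

- for $|t|\le1/10$, every $x$-section of $\{\Gamma>t\}$ has measure $1/2-2t$;
- on each of the two bands forming $\{|\Gamma|\le1/10\}$, the function $h_0$ is affine and $|h_0|=|\Gamma|$.

PROOF OF THEOREM 4.1, PART 2. Let $\delta=\min(\eta-1/2,\,1/5)/2$. Take $h=c\delta^{\beta-1}h_0$ and $\Xi=S(\Gamma/\delta)$, where $S$ is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

Wherever $\Xi$ varies, $|h|\le c\delta^\beta$. The functions in (C.1) therefore satisfy (C.2) with $b=\delta$ and $K=Cc$. The sections of the two interactions are supported by sets of measures $1/2$ and $1/2+2\delta\le\eta$. For small $c$, both triples lie in $\mathcal F(\eta)$, and their increments differ by $c\delta^{\beta-1}(x_1-x_0)/10$. ∎

PROOF OF THE LOWER BOUND IN THEOREM 4.2. The second term follows from the preceding proof. For the first, we may suppose $\eta\le1/2$, because $R_n$ is nondecreasing. By Theorem 3.1, Part 1, we may also suppose $\gamma\le1/40$.

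Put $W=\gamma+6\cdot2^{d-1}B\log n$, so that $8B\le W\le1/20$ for large $n$. Let $\mathcal J=\{j:|\Gamma(jB)|\le W\}$. Set $\xi_j=1$ if $\Gamma(jB)>W$, and $\xi_j=0$ if $\Gamma(jB)<-W$. For a small constant $\alpha$, take
$$h=\tau h_0,\qquad\tau=\frac{c_1\alpha B^\beta}{2W\log n}.$$
On $\operatorname{supp}\psi_j$, the function $\Gamma$ differs from $\Gamma(jB)$ by less than $2B$. Hence (C.3) holds.

Outside $\{|\Gamma|\le W+2B\}$, the function $\Xi$ is locally equal to $0$ or $1$. Inside, $h$ is affine on each band, $|h|\le2\tau W$, and the derivatives of $\Xi$ of order $q$ are at most $C(J/\alpha)B^{-q}$. Since $B\le W$ and $\tau\le c_1B^{\beta-1}$, Leibniz's formula gives (C.2) with $b=B$ and $K=Cc_1$.

It remains to check (1.2). Apart from the supports of exceptional indices, the two interactions are supported by $\{\Gamma>W-2B\}$ and $\{\Gamma<-W+2B\}$ respectively. The sections of these sets have measure $1/2-2W+4B$.

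For each value of $j_1$, there are at most $CWB^{1-d}$ indices in $\mathcal J$. Put $N_0=W/(3(2B)^{d-1})$, so that $N_0\ge2\log n$. Choose $\alpha$ so small that the expected number of exceptional indices with a given $j_1$ is at most $N_0/(2e)$. By Chernoff's bound, this number exceeds $N_0$ with probability at most $2^{-N_0}$. With probability tending to one, this happens for no $j_1$.

Each section involves at most three values of $j_1$, so the exceptional indices then add measure at most $W$. The total is at most
$$1/2-W+4B\le1/2-W/2\le\eta.$$
Now (C.4) gives $R_n(\eta)\ge c\tau$, as required. ∎

## Appendix D.

PROOF OF THEOREM 4.1, PART 1. Let $D>0$ be the denominator in (4.1), and let $F^{(1)},F^{(2)}$ be the sets given by Lemma A.1 for $w_1,w_2$. Fix $x$. By the multiplicative Brunn–Minkowski inequality, each of the sets
$$(1-\delta)F^{(j)}_x+\delta[0,1]^{d-1}\subset[0,1]^{d-1},\qquad j=1,2,$$
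has measure at least $(1-\eta)^{1-\delta}\ge(1-\eta)(1+\eta\delta)$. Their intersection therefore has measure at least $D$.

A point $y$ of this intersection is within distance $\delta$ of both sections, so $|w_j(x,y)|\le C\delta^\beta$. With $u=f_1-f_2$ and $v=g_1-g_2$, we obtain
$$|u(x)+v(y)|\le\tau:=\|m_1-m_2\|_\infty+C\delta^\beta.$$
Thus $|\{y:|t+v(y)|\le\tau\}|\ge D$ for every $t$ in the range of $u$. By continuity, this range is an interval of length $\operatorname{osc}u$. Integrating over $t$ and using Fubini's theorem gives $D\operatorname{osc}u\le2\tau$, which is (4.1).

If $m_1=m_2$ and $\eta\le1/2$, let $\delta\downarrow0$. Since $\beta>1$, the bound tends to zero, also when $\eta=1/2$. ∎

PROOF OF THE UPPER BOUND IN THEOREM 4.2. In a countable uniformly dense subset of $\mathcal F(\eta)$, choose the first triple whose sum $m_1$ minimizes $\|m_1-P_0\widehat m\|_\infty$ to within $1/n$. Lemma A.2 gives $\mathbb E\|m_1-m\|_\infty\le CB^\beta$. Estimate $\theta$ by $[f_1]$ and apply (4.1).

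If $1/4\le\eta\le1/2$, take $\delta=B$. The denominator is at least $\gamma+3B/8$, which gives the bound.

If $0<2\eta-1\le1/8$, take $\delta=B+4(2\eta-1)$. The denominator is at least $\delta/8$, so the risk is at most $C\delta^{\beta-1}\le C\{B^{\beta-1}+(2\eta-1)^{\beta-1}\}$.

If $2\eta-1>1/8$, the trivial bound $2L$ suffices. ∎
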